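# Global Convergence of Nonlinear Representation Learning with Polylogarithmically Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that learns its representation can also damage it. This is the main obstacle to proving convergence beyond the neural tangent kernel (NTK) regime. Kawaguchi, Zhang and Deng proposed that training succeeds because of an alignment between data and architecture, which might hold even with far fewer parameters than samples. Their analysis assumes this alignment along the trajectory, and their prior guarantee freezes all but one layer and needs at least $n$ parameters for $n$ samples. We prove a prior guarantee in the under-parameterized regime with every block trained. Consider a ReLU residual network with pre-layer normalization, a linear readout and one hidden unit per block, scaled so that its hidden representations move by a depth-independent amount. If the kernel of one block separates the data with margin $\gamma$, then depth $\mathrm{poly}(1/\gamma,\log n)$ suffices for gradient flow to drive the logistic loss to zero, and the test error is $\tilde O(1/n)$. For arbitrary labels and general convex losses, with a mild penalty on the readout, polynomial depth suffices to match any kernel predictor of bounded norm. As an application, we obtain a training wrapper whose test performance is guaranteed along with its convergence.

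## 1 Introduction

Bengio, Courville and Vincent (2013) begin their review of representation learning with an observation:

> The performance of machine learning methods is heavily dependent on the choice of data representation (or features) on which they are applied.

Deep learning leaves this choice to the optimizer. The optimizer may find a good representation, but it may also merge inputs with different labels, after which the gradient can be too small to separate them. NTK analyses exclude the second outcome by excluding both.

We study the minimization of
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(f(x_i,\theta),y_i),\qquad \theta\in\mathbb R^d,$$
where $\ell(\cdot,y)$ is nonnegative, convex and continuously differentiable on $\mathbb R^{m_y}$. Kawaguchi, Zhang and Deng (2022) call $\partial f(x,\theta)/\partial\theta$ the *gradient representation*, and ask what makes training tractable when it changes. Their answer is the *data-architecture alignment condition*: the targets should lie in the column space of the Jacobian. Its attraction is that it does not require full rank, so it could explain convergence when $d\ll n$.

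Their results leave this possibility open, because alignment is assumed at the iterates. To ensure it in advance, their Exploration-Exploitation wrapper returns to a Jacobian of full rank, uses layers of width about $\sqrt n$, and ends by training a linear model. They show by experiments that the wrapper preserves test performance, and they leave ReLU to future work.

Other analyses do not close this gap. Polylogarithmic width suffices under a margin condition, but in the NTK regime (Ji and Telgarsky, 2020; Chen et al., 2021). Brutzkus et al. (2018) allow large changes of the weights, but need linearly separable data. For very deep residual networks, known guarantees assume a small initial loss or small targets (Barboni et al., 2022, 2024; Marion et al., 2024), or assume that the dynamics converge (Ding et al., 2022). Chizat (2025) shows that depth acts as a hidden width over a finite training horizon. Gassiat and Suciu (2024) prove unconditional convergence for elliptic and step-two nilpotent control systems. Recent results beyond the NTK regime need a layer with more than $n$ parameters (Wang, 2026) or a width above $n$ (Tsipory et al., 2026).

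Our contributions are as follows.

1. In Section 2, we prove that gradient flow on narrow residual networks converges to zero cross-entropy loss under a margin condition that does not refer to the trajectory. At a fixed margin, $\mathrm{polylog}(n)$ parameters suffice, so for large $n$ the tangent kernel is singular at all times. ReLU is treated directly, and the representation provably changes.
2. Also in Section 2, we remove separability. For any convex loss, a network of polynomial depth does at least as well as any kernel predictor of bounded norm, up to a prescribed error.
3. In Section 3, we derive a wrapper that freezes no block, and we bound its test risk by those of both the explored network and the kernel predictor.

To our knowledge, these are the first such guarantees of polynomial size, for data that need not be linearly separable, in deep networks that leave the NTK regime.

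## 2 Understanding Dynamics via an Output Channel and Margin Alignment

Subsection 2.1 gives an overview, Subsection 2.2 gives examples, Subsection 2.3 discusses implications, and Subsection 2.4 contains the formal statements. All norms are Euclidean or Frobenius norms.

### 2.1 Overview

#### 2.1.1 Model Structure

**Assumption 1 (Output channel).** For a fixed embedding $z_0(x)\in\mathbb R^D$ and continuous maps $\psi$ and $\chi$, the network of depth $H$ is
$$\psi_l=\psi(z_{l-1};w_l)\in\mathbb R^m,\qquad z_l=z_{l-1}+\frac1{\sqrt H}A_l\psi_l\qquad(l=1,\dots,H),$$
$$f(x,\theta)=V\chi(z_H;u)+\frac{\alpha}{\sqrt H}\sum_{l=1}^HC_l\psi_l. \tag{1}$$
The trainable parameters are $\theta=(A,w,u,V,\alpha,C)$, where $\alpha$ is a scalar.

The factor $H^{-1/2}$ is a standard scaling for representation learning at large depth (Yang et al., 2024). We call the second term of (1) the *channel* and $\alpha$ its *gain*. Connections from hidden units to the output are known to improve the landscape (Shamir, 2018; Nguyen et al., 2019).

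A network with pre-layer normalization already contains such a channel. Its stream $s_l\in\mathbb R^{D+1}$ starts from a centered embedding and satisfies
$$s_l=s_{l-1}+H^{-1/2}\hat A_l\,\sigma\big(W_l\,\mathrm{LN}(s_{l-1})+b_l\big),\qquad f=v^\top s_H. \tag{2}$$
Layer normalization ignores the mean of the stream (see, e.g., Jiang et al., 2023). Take an orthonormal basis whose last vector is proportional to $(1,\dots,1)$, and let $z_l$ be the first $D$ coordinates of $s_l$. In this basis, write $\hat A_l=\binom{A_l}{C_l}$ and $v^\top=(V,\alpha)$. Then (2) becomes (1) with $\chi(z)=z$. The change of parameters is orthogonal, so it preserves gradient flow. We choose the sign of the last basis vector so that $\alpha\ge0$ initially.

#### 2.1.2 Margin Alignment Condition

Let $\mu$ be the distribution used to initialize each $w_l$. For $B\ge1$, define
$$\mathcal H_B=\Big\{x\mapsto\mathbb E_{w\sim\mu}\big[U(w)\,\psi(z_0(x);w)\big]:\ U(w)\in\mathbb R^{m_y\times m},\ \mathbb E\|U(w)\|^2\le B^2\Big\}.$$
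This is the ball of radius $B$ for the *block kernel*
$$\mathcal K(x,x')=\mathbb E\langle\psi(z_0(x);w),\psi(z_0(x');w)\rangle.$$
For the network (2) with $\hat A=0$, the tangent kernel tends to $\|v\|^2\mathcal K$ plus a linear kernel as $H\to\infty$.

We write the cross-entropy loss as
$$\ell(q,y_i)=\log\Big(1+\sum_{e\in E_i}\exp(-\langle e,q\rangle)\Big).$$
In the binary case, $m_y=1$ and $E_i=\{y_i\}$ with $y_i=\pm1$. In the multi-class case, $E_i=\{\mathbf e_{y_i}-\mathbf e_j:j\ne y_i\}$.

**Definition 1 (Margin alignment).** The data and the architecture are *$B$-aligned* if some $h\in\mathcal H_B$ satisfies $\langle e,h(x_i)\rangle\ge3$ for all $i$ and all $e\in E_i$.

This is separability with margin $\gamma=3/B$, as in Ji and Telgarsky (2020). It concerns one block at the input, involves no rank condition, and does not depend on time.

#### 2.1.3 Global Convergence

**Theorem 1 (Informal version).** *Let Assumption 1 hold, and start gradient flow with $C=0$ and $\alpha>0$. The following statements hold with high probability.*

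*(i) If the data are $B$-aligned and $H\ge\mathrm{poly}(B,\log n)$, then the cross-entropy loss converges to zero.*

*(ii) Take any Lipschitz convex loss, any labels and any $h\in\mathcal H_B$. If $V$ is kept bounded, for example by a penalty, and $H\ge\mathrm{poly}(B,1/\varepsilon,\log n)$, then the loss falls to at most that of $h$ plus $\varepsilon$.*

For the network (2), the initial conditions say that the columns of each $\hat A_l$ sum to zero and that the entries of $v$ do not. This includes zero initialization of the residual branches (Zhang et al., 2019) and centered random initialization. In the binary case, part (i) therefore changes neither the network, nor the loss, nor the dynamics.

The gain cannot be omitted. Take (2) with $D=m=1$, ReLU, $\mathrm{LN}(s)=z/\sqrt{z^2+1}$, zero branches, and $(W_l,b_l)$ uniform on the unit circle. Give the inputs $z_0=1,2,3$ the labels $+,-,+$, and suppose that the initial loss is at most $M$. These data are $B$-aligned for some $B$, by the argument for Proposition 1(i) below.

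If $\alpha=0$ initially, then $(\alpha,C)$ stays zero by equation (7) in the appendix. By time $t$ the parameters have moved by at most $\sqrt{Mt}$. Hence, for $t\le\sqrt H/(4M)$, we have $|A_lW_l|<\sqrt H$ and every block is increasing. The predictor is then monotone and misclassifies a sample. With $\alpha>0$, Theorem 2 below fits the data in a time independent of $H$.

### 2.2 Illustrative Examples

We call the following instance of (2) the *basic network*. It has a scalar output, a unit-norm embedding, and one hidden unit per block:
$$\psi(z;W,b)=\mathrm{relu}\big(\langle W,N(z)\rangle+b\big),\qquad N(z)=\frac z{\sqrt{\|z\|^2+\varepsilon_0^2}},\qquad0<\varepsilon_0\le1.$$
The distribution $\mu$ of $(W,b)$ is uniform on the unit sphere of $\mathbb R^{D+1}$.

**Proposition 1.** *Consider the basic network with binary labels.*

*(i) If the two embedded classes lie in fixed disjoint compact sets, then the data are $B$-aligned with $B$ independent of $n$.*

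*(ii) If the embedded inputs are at pairwise distance at least $\Delta$, then every labeling is $B$-aligned with $B^2=O\big(nD(\Delta^{-2}\log2n)^{5/2}\big)$.*

Thus $\mathrm{polylog}(n)$ parameters suffice for any two separated classes, whatever the shape of their boundary. For arbitrary labels, polynomial depth suffices even with a stream of width three.

The next result shows that the representation changes. Write $r_i=\nabla_q\ell(f(x_i,\theta),y_i)$ and $\langle r,g\rangle_n=\frac1n\sum_i\langle r_i,g(x_i)\rangle$. Superscripts on $\theta$ and its components denote time.

**Proposition 2.** *Run gradient flow on the basic network with the logistic loss, starting from $A=0$, $C=0$ and $\|V^0\|,|\alpha^0|\le M$. For $t\le t_0(M)$ and all $l$ and $i$,*
$$z_l^t(x_i)=z_0(x_i)-t\,(V^0)^\top\,\frac1H\sum_{j\le l}\langle r^0,\psi_j^0\rangle_n\,\psi_j^0(x_i)+O_M(t^2), \tag{3}$$
*uniformly in $H$ and $n$. As $H\to\infty$ with $l/H\to s$, the average in (3) tends to $\frac sn\sum_{i'}r^0_{i'}\mathcal K(x_{i'},x_i)$. For $B$-aligned data, this limit has absolute value at least $9s/(B^2(1+e^M))$ for some $i$.*

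If $V^0\neq0$, the states read by the blocks therefore move by an amount that does not vanish as $H$ or $n$ grows. Since $z_H=\partial f/\partial V$, so does the gradient representation.

### 2.3 Implications

The proof explains how depth helps. A displacement of norm $R$ in parameter space may completely change the later representations. It barely affects the first $k\approx H/R^2$ blocks. Through the channel, these blocks can still approximate any given $h\in\mathcal H_B$, but only with amplitude about $1/R$.

This observation alone is too weak. With a fixed gain, features of amplitude $1/R$ need time about $R^2$ to act. That is also the time in which gradient flow can travel a distance $R$ and destroy them. The standard treatment of a gradient bound that decays like $1/R$ gives an exponentially large bound on the distance traveled (Gassiat and Suciu, 2024, Corollary 2.5). Here it would require exponential depth.

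Training the gain resolves this. Gradient flow conserves $\alpha^2-\|C\|^2$, an instance of the balance law of Du et al. (2018). We show that a persistent excess loss pushes $C$ in one fixed direction, whatever the later blocks do. The gain must then grow, which strengthens the push. As a result, the excess loss can last only for a time of order $R\log R$ in separable classification, and $R^{3/2}$ in general. Both are $o(R^2)$, which is why polynomial depth suffices.

The certificate comes from a small initial fraction of the network, and the benchmark is a kernel predictor. The theorems show that representation learning cannot make the network lose to this benchmark. They do not assert that it wins.

### 2.4 Details and Formalization of Theorem 1

#### 2.4.1 Preliminaries

Draw $w_1^\circ,\dots,w_H^\circ$ independently from $\mu$. Fix $a\in[0,1]$, and let $A_l^\circ$ be any matrices with $\|A^\circ_l\|\le a$. Zero initialization corresponds to $a=0$.

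**Assumption 2.** There is $K\ge1$ such that, for every input $x$, every $w^\circ$ in the support of $\mu$, and all $z$ and $w$,
$$\|\psi(z_0(x);w^\circ)\|\le K,\qquad\|\psi(z;w)-\psi(z_0(x);w^\circ)\|\le K\big(\|z-z_0(x)\|+\|w-w^\circ\|\big).$$

The basic network satisfies this with $K=2$, because $\|N\|\le1$ and $\|N(z)-N(z_0)\|\le2\|z-z_0\|$ whenever $\|z_0\|\ge1$.

The objective is $\mathcal F(\theta)=\mathcal L(\theta)+\Omega(V)$. The penalty $\Omega$ is nonnegative, convex and continuously differentiable, with $\Omega(0)=0$. It may be identically zero.

**Definition 2.** Let $M\ge1$. A locally absolutely continuous curve $(\theta^t)_{t\ge0}$ is an *$M$-trajectory* if it has the following properties.

1. At the start, $C^0=0$, $1/M\le\alpha^0\le M$, $\|V^0\|\le M$, $\mathcal F(\theta^0)\le M$, and $\|(A^0,w^0)-(A^\circ,w^\circ)\|\le M$.
2. For almost every $t$, $\frac d{dt}(V,\alpha,C)=-\nabla_{(V,\alpha,C)}\mathcal F$.
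3. The map $t\mapsto\mathcal F(\theta^t)$ is locally absolutely continuous, and $\frac d{dt}\mathcal F\le-\|\dot\theta\|^2$ almost everywhere.

Gradient flow on a smooth network has properties 2 and 3. For ReLU networks, gradient flow means the Clarke subgradient flow. Property 2 then holds because $\nabla_{(V,\alpha,C)}\mathcal F$ is continuous in $\theta$. Property 3 holds with equality for locally Lipschitz objectives that are definable in an o-minimal structure (Davis et al., 2020), which covers the usual losses and penalties.

Given $\delta\in(0,1)$, $\eta\in(0,1]$ and $\Lambda\ge1$, set
$$\Gamma=\frac{104K^3B^2}{\eta^2},\qquad R_0=2000M^4\Gamma^9\Lambda^4\log\frac{3n}\delta,$$
$$H_0=\Gamma^6R_0^4,\qquad R=\max\Big\{R_0,\ \big(a\sqrt H/\Gamma^3\big)^{1/2}\Big\}. \tag{4}$$
We have not optimized the exponents. With zero initialization, $R=R_0$ does not depend on the depth. All proofs are in Appendix A.

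#### 2.4.2 Global Optimality under Margin Alignment

**Theorem 2.** *Let Assumptions 1 and 2 hold, with the cross-entropy loss, $\Omega=0$ and $B$-aligned data. Let $0<\varepsilon\le1/(2n)$, and use (4) with $\eta=1$ and $\Lambda=\log(3m_yM/\varepsilon)$. If $H\ge H_0$, then with probability at least $1-\delta$, every $M$-trajectory satisfies*
$$\mathcal L(\theta^t)\le\varepsilon\quad\text{for all }t\ge R^2/\varepsilon,\qquad\text{and}\qquad\lim_{t\to\infty}\mathcal L(\theta^t)=0.$$
*In particular, all samples are classified correctly from time $R^2/\varepsilon$ on.*

#### 2.4.3 Optimality Gap for General Convex Losses

For a function $g$, write $\mathcal L[g]=\frac1n\sum_i\ell(g(x_i),y_i)$, and define
$$\mathcal L^*_\varepsilon(h)=\sup\big\{\mathcal L[g]:\ \max_i\|g(x_i)-h(x_i)\|\le\varepsilon\big\}.$$
For a $1$-Lipschitz loss, $\mathcal L^*_\varepsilon(h)\le\mathcal L[h]+\varepsilon$. For the squared loss, $\mathcal L^*_\varepsilon(h)\le(\sqrt{\mathcal L[h]}+\varepsilon)^2$.

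**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $h\in\mathcal H_B$ and $\varepsilon\in(0,1]$. Use (4) with $\eta=\varepsilon$ and $\Lambda=1/\varepsilon$, and put $T=R^2/(4M)$. If $H\ge H_0$, then with probability at least $1-\delta$, every $M$-trajectory with $\|V^t\|\le M$ on $[0,T]$ satisfies*
$$\mathcal L(\theta^t)\le\mathcal F(\theta^t)\le\mathcal L^*_\varepsilon(h)+\varepsilon\qquad\text{for all }t\ge T.$$

The bound on $V$ holds automatically if $\Omega(V)>M$ whenever $\|V\|>M$. One example is weight decay $\frac\lambda2\|V\|^2$ with $M\ge2/\lambda$. Another is
$$\Omega(V)=(\|V\|-M/2)_+^2,\qquad M\ge4, \tag{5}$$
which has no effect until $\|V\|$ reaches $M/2$. The constant $M$ may be as large as a small power of $H$. No penalty is needed if the term $V\chi$ is absent, as when the readout of (2) is a trainable multiple of the mean.

Theorem 3 is a prior version of the comparison bound of Kawaguchi et al. (2022). Their bound assumes that the comparator lies in the column space of the Jacobian along the trajectory, and its constant depends on the pseudoinverse there. Here the approximate membership and the constant are both established in advance.

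## 3 Application to the Design of a Training Wrapper

An $M$-trajectory may start from any hidden weights within distance $M$ of the initialization, even weights chosen after seeing the data. We use this freedom to wrap an arbitrary training algorithm.

### 3.1 The Wrapper

The input is a residual network with output $V\chi(z_H;u)$ and a training algorithm $\mathcal G$.

1. **Exploration.** Run $\mathcal G$ for any length of time. Stop at a point where the loss is at most $M$, $\|V\|\le M/2$, and $(A,w)$ is within distance $M$ of $(A^\circ,w^\circ)$.
2. **Model modification.** Attach the channel in (1) with $C=0$ and $\alpha=1$. The predictor does not change.
3. **Exploitation.** Run gradient flow on all parameters. Use no penalty for aligned classification, and use (5) otherwise.

No hidden unit is added. For a scalar-output network with pre-layer normalization and a final layer normalization, Step 2 adds only the scalar $\alpha$. The weights $C$ are already present, since they write to the mean that the final normalization discards, and resetting them to zero has no effect on the output.

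### 3.2 Analysis of Test Performance

Theorems 2 and 3 apply to the exploitation phase. Because they need so few parameters, they also give statistical guarantees. Let the samples be independent and identically distributed, and let $\mathrm{Risk}$ denote the expected loss.

**Theorem 4.** *Consider the basic network with $\chi(z)=z$ or $\chi(z)=N(z)$, and let $H=\lceil H_0\rceil$.*

*(i) Use the setting of Theorem 2 with $\varepsilon=1/(2n)$, and suppose that some $h\in\mathcal H_B$ has $yh(x)\ge3$ almost surely. With probability at least $1-2\delta$, every $M$-trajectory has, for all $t\ge2nR^2$, test error at most*
$$\frac{\mathrm{poly}(D,B,M,\log(n/\delta))}{n}.$$

*(ii) Use the setting of Theorem 3 with the penalty (5), and let the loss be $1$-Lipschitz with $\ell(0,y)\le1$. With probability at least $1-3\delta$, every $M$-trajectory with $\|V^0\|\le M/2$ satisfies*
$$\mathrm{Risk}(\theta^T)\le\min\big\{\mathrm{Risk}(\theta^0),\ \mathrm{Risk}(h)+2\varepsilon\big\}+\frac{\mathrm{poly}(D,B,M,1/\varepsilon,\log(n/\delta))}{\sqrt n}.$$

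In the wrapper, $\theta^0$ is the explored network. Part (ii) therefore shows that the convergence guarantee costs only a vanishing amount of test performance.

### 3.3 A Stochastic Variant

The preceding results measure time along the flow. A polynomial number of iterations can be obtained if the hidden weights are explicitly confined. The argument combines Lemma 1 in the appendix with the online-learning method that Shamir (2018) used to compare residual networks with linear predictors.

**Proposition 3.** *Consider the basic network with $\chi=N$, a fixed gain $\alpha=1$, and a loss as in Theorem 4(ii). Let $n\ge2$ and $\varepsilon\in(0,1]$, use (4) with $\eta=\varepsilon$, $\Lambda=M=1$ and $\delta=n^{-1/2}$, and let $H=\lceil H_0\rceil$. Start from $(A^\circ,w^\circ)$ with $C=0$ and $\|V\|\le1$.*

*At each of $n$ steps, take an SGD step on $(V,C)$ with a fresh sample and step size $\Gamma^3R/(3\sqrt n)$. Then update $(A,w)$ by any rule that uses the samples seen so far, and project onto the ball of radius $R$ around $(A^\circ,w^\circ)$. For every $h\in\mathcal H_B$,*
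$$\frac1n\sum_{t=0}^{n-1}\mathbb E\,\mathrm{Risk}(\theta^t)\le\mathrm{Risk}(h)+\varepsilon+\frac{9\Gamma^3R}{\sqrt n}.$$

## 4 Conclusion

Alignment between the data and a single block guarantees global convergence of a deep, narrow network whose representation changes during training. The number of parameters can be polylogarithmic in the sample size, and the same analysis controls test performance.

The results have several limitations. The embedding is fixed, and the channel must start at zero. Networks without a channel, including those with RMS or batch normalization, are not covered as they stand, and several outputs require the channel to be added. The exponents in (4) are large. We do not bound the number of steps of plain gradient descent needed to follow the flow. Finally, we do not know whether the bound on $V$ in Theorem 3 can be dropped, as it can in Theorem 2.

## Appendix A: Proofs

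### A.1 Two Key Lemmas

Lemma 1 finds one direction $\bar C$ that approximates the comparator everywhere in a large ball. Lemma 2 relates motion in that direction to the excess loss. Throughout, let
$$\kappa=\frac1{\Gamma^3R}.$$
If $H\ge H_0$, then (4) gives
$$a\sqrt H\le\Gamma^3R^2\le\sqrt H. \tag{6}$$

**Lemma 1.** *Let $h\in\mathcal H_B$ and $H\ge H_0$. There is $\bar C$, determined by $h$ and $w^\circ$, with $\|\bar C\|\le1$ and the following property. Define*
$$h_\theta(x)=\frac1{\kappa\sqrt H}\sum_l\bar C_l\psi_l(x).$$
*With probability at least $1-\delta$, we have $\max_i\|h_\theta(x_i)-h(x_i)\|\le\eta$ simultaneously for all $\theta$ with $\|(A,w)-(A^\circ,w^\circ)\|\le R$.*

**Proof.** Let $U$ represent $h$. Put $\beta=4KB^2/\eta$, $\bar U=U\,\mathbf 1\{\|U\|\le\beta\}$ and $k=\lceil H/(\Gamma^4R^2)\rceil$. By (6),
$$\Gamma^2R^2\le k\le\frac{2H}{\Gamma^4R^2}\le H.$$
Define $\bar C_l=\kappa\sqrt H\,\bar U(w_l^\circ)/k$ for $l\le k$, and $\bar C_l=0$ otherwise. Then
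$$\|\bar C\|\le\kappa\beta\sqrt{H/k}\le\beta/\Gamma\le1,\qquad h_\theta=\frac1k\sum_{l\le k}\bar U(w^\circ_l)\psi_l.$$
We bound three sources of error.

*Truncation.* Replacing $U$ by $\bar U$ changes $h(x)$ by at most
$$K\,\mathbb E\big[\|U\|\mathbf 1\{\|U\|>\beta\}\big]\le KB^2/\beta=\eta/4.$$

*Sampling.* Write $\psi_l^\circ(x)=\psi(z_0(x);w_l^\circ)$. For each $i$, the vectors $\bar U(w^\circ_l)\psi^\circ_l(x_i)$, $l\le k$, are independent and identically distributed, with norm at most $K\beta$. The expected distance of their average from its mean is at most $K\beta/\sqrt k$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ this distance is, for every $i$, at most
$$\frac{K\beta\big(1+\sqrt{2\log(n/\delta)}\big)}{\sqrt k}\le\frac{3K\beta\log(3n/\delta)}{\Gamma R}\le\frac\eta4.$$

*Motion.* Fix $\theta$ in the ball and an input $x_i$. Let $Z=\max_{l\le k}\|z_l-z_0\|$. Assumption 2 gives
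$$\Big(\frac1k\sum_{l\le k}\|\psi_l-\psi_l^\circ\|^2\Big)^{1/2}\le K\Big(Z+\frac R{\sqrt k}\Big)\le K\Big(Z+\frac1\Gamma\Big).$$
In particular, the root mean square of $\psi_1,\dots,\psi_k$ is at most $K(2+Z)$. Also, $(\sum_{l\le k}\|A_l\|^2)^{1/2}\le R+a\sqrt k$. The Cauchy–Schwarz inequality yields
$$Z\le\sqrt{k/H}\,\big(R+a\sqrt k\big)\,K(2+Z).$$
The upper bound on $k$ and (6) give $R\sqrt{k/H}\le1/\Gamma$ and $ak/\sqrt H\le2/\Gamma$. Hence $Z\le(3K/\Gamma)(2+Z)$. Since $3K/\Gamma\le1/2$, we get $Z\le12K/\Gamma$. Replacing $\psi^\circ_l$ by $\psi_l$ therefore changes the average by at most $13K^2\beta/\Gamma=\eta/2$.

The three errors sum to at most $\eta$. ∎

Along an $M$-trajectory, write $\alpha_0$ for the initial gain, and define
$$p(t)=\langle\bar C,C^t\rangle,\qquad\xi(t)=-\langle r,h_{\theta^t}\rangle_n,$$
where $r$ is evaluated at $\theta^t$. Note that $p(0)=0$ and $|p|\le\|C\|$.

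**Lemma 2.** *Every $M$-trajectory has the following properties, with derivatives taken almost everywhere.*

*(i) $\int_0^\infty\|\dot\theta\|^2\le M$ and $\|\theta^t-\theta^0\|\le\sqrt{Mt}$.*

*(ii) $\alpha=\sqrt{\alpha_0^2+\|C\|^2}\ge\sqrt{\alpha_0^2+p^2}$.*

*(iii) $\dot p=\kappa\alpha\xi$.*

*(iv) For every $c>0$,*
$$c\,\xi\ge\mathcal F(\theta)-\mathcal L[c\,h_\theta]+\alpha\dot\alpha+\langle V,\dot V\rangle.$$

**Proof.** Part (i) follows from property 3 of Definition 2, from $\mathcal F\ge0$, and from the Cauchy–Schwarz inequality.

Let $S_l=-\frac1{n\sqrt H}\sum_ir_i\psi_l(x_i)^\top$. Property 2 gives
$$\dot C=\alpha S,\qquad\dot\alpha=\langle S,C\rangle. \tag{7}$$
Thus $\alpha^2-\|C\|^2$ is constant and equal to $\alpha_0^2$. The gain never vanishes, so it stays positive, and (ii) follows. Part (iii) follows from $\langle\bar C,S\rangle=\kappa\xi$.

For (iv), note that $f$ is linear in the pair $(V,\alpha)$. This is the common model structure assumption of Kawaguchi et al. (2022). Together with the convexity of $\Omega$ and $\Omega(0)=0$, it gives
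$$\alpha\dot\alpha+\langle V,\dot V\rangle=-\langle r,f\rangle_n-\langle V,\nabla\Omega(V)\rangle\le-\langle r,f\rangle_n-\Omega(V). \tag{8}$$
Convexity of the loss gives
$$\mathcal L[c\,h_\theta]\ge\mathcal L(\theta)-c\,\xi-\langle r,f\rangle_n.$$
Combining the two inequalities proves (iv). ∎

Since $M\le R/2$, Lemma 1 applies at time $t$ whenever $\|\theta^t-\theta^0\|\le R/2$. In the next two proofs we work on the event of Lemma 1.

### A.2 Proof of Theorem 2

**Step 1: growth of the gain.** Let $t$ be such that $\mathcal L\ge\varepsilon$ and $\|\theta-\theta^0\|\le R/2$ throughout $[0,t]$. Since $\|e\|\le\sqrt2$, Lemma 1 gives on this interval
$$\langle e,h_\theta(x_i)\rangle\ge3-\sqrt2\ge1\qquad(e\in E_i).$$
The vector $-r_i$ is a nonnegative combination of the elements of $E_i$. Hence $\xi\ge0$, and Lemma 2(ii) and (iii) give
$$\frac d{dt}\operatorname{arcsinh}\frac p{\alpha_0}=\frac{\kappa\alpha\xi}{\sqrt{\alpha_0^2+p^2}}\ge\kappa\xi.$$
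We have $p\le\|C\|\le R/2$ and $\alpha_0\ge1/M$. For $x\ge0$, we also have $\operatorname{arcsinh}(x/2)\le\log(1+x)\le\sqrt x$. Therefore
$$\int_0^t\xi\le\frac{\log(1+RM)}\kappa\le\Gamma^3M^{1/2}R^{3/2}.$$

**Step 2: the accumulated loss.** The margin bound gives
$$\mathcal L[\Lambda h_\theta]\le m_ye^{-\Lambda}\le\varepsilon/2\le\mathcal L(\theta)/2.$$
Integrating Lemma 2(iv) with $c=\Lambda$ yields
$$\frac12\int_0^t\mathcal L\le\Lambda\int_0^t\xi+\frac{\alpha_0^2+\|V^0\|^2}2.$$
By Step 1, and because $R>256\Lambda^4\Gamma^6M^4$,
$$\int_0^t\mathcal L\le4\Lambda\Gamma^3M^2R^{3/2}<\frac{R^2}{4\Lambda}. \tag{9}$$

**Step 3: the trajectory stays in the ball.** By the Cauchy–Schwarz inequality, property 3 and (9),
$$\|\theta^t-\theta^0\|^2\le\int_0^t\mathcal L\cdot\int_0^t\frac{\|\dot\theta\|^2}{\mathcal L}\le\log\frac M\varepsilon\int_0^t\mathcal L<\frac{R^2}4.$$
The inequality is strict. By continuity, the distance cannot reach $R/2$ while the loss is at least $\varepsilon$. Since the loss is nonincreasing, (9) holds for every $t$ with $\mathcal L(\theta^t)\ge\varepsilon$. Such a $t$ satisfies $\varepsilon t<R^2$, which proves the first claim.

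**Step 4: convergence to zero.** This step uses homogeneity in the readout, in the manner of Lyu and Li (2020), and no longer needs Lemma 1.

Once $\mathcal L\le1/(2n)$, each individual loss $\ell_i$ is at most $1/2$. Thus
$$\langle e,f(x_i,\theta)\rangle\ge-\log\big(\exp(1/2)-1\big)\ge0.4\qquad(e\in E_i),$$
and every sample is classified correctly. The coefficients expressing $-r_i$ in terms of $E_i$ sum to $1-\exp(-\ell_i)\ge\frac34\ell_i$. It follows that $-\langle r,f\rangle_n\ge0.3\,\mathcal L$.

By the equality in (8) with $\Omega=0$, we get $\|(V,\alpha)\|\,\|\dot\theta\|\ge0.3\,\mathcal L$. By Lemma 2(i), $\|(V,\alpha)\|\le2M+\sqrt{Mt}$. Hence
$$\frac d{dt}\frac1{\mathcal L}\ge\frac{0.09}{(2M+\sqrt{Mt})^2}.$$
The right side is not integrable at infinity, so $\mathcal L\to0$. ∎

### A.3 Proof of Theorem 3

Here $\xi$ may change sign, so Step 1 above is unavailable. Instead, we weight Lemma 2(iv) by the gain, which turns the term $\alpha\dot\alpha$ into the derivative of a cubic.

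Suppose that $\mathcal F(\theta^T)>\mathcal L^*_\varepsilon(h)+\varepsilon$. By monotonicity, the same inequality holds on $[0,T]$. On this interval, $\|\theta^t-\theta^0\|\le\sqrt{MT}=R/2$, so Lemma 1 gives $\mathcal L[h_\theta]\le\mathcal L^*_\varepsilon(h)$. Lemma 2(iv) with $c=1$ and the bound $\|V\|\le M$ give
$$\xi\ge\varepsilon+\alpha\dot\alpha-M\|\dot V\|\ge\frac\varepsilon2+\alpha\dot\alpha-\frac{M^2}{2\varepsilon}\|\dot V\|^2.$$

Let $\bar\alpha$ be the maximum of $\alpha$ on $[0,T]$. Multiply the last inequality by $\alpha$ and integrate. Lemma 2 shows that $\int_0^t\alpha\xi=p(t)/\kappa\le\bar\alpha/\kappa$ and $\int_0^t\|\dot V\|^2\le M$. Moreover, $\alpha_0^3\le M^2\bar\alpha$. For every $t\le T$, we obtain
$$\frac\varepsilon2\int_0^t\alpha+\frac{\alpha(t)^3}3\le\bar\alpha\Big(\frac1\kappa+\frac{M^2}3+\frac{M^3}{2\varepsilon}\Big)\le\frac{2\bar\alpha}\kappa, \tag{10}$$
where the last step uses $1/\kappa\ge R_0\ge M^3/\varepsilon$.

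At a time when $\alpha(t)=\bar\alpha$, inequality (10) gives $\bar\alpha\le\sqrt{6/\kappa}$. At $t=T$, since $\alpha\ge1/M$, it then gives
$$\frac{\varepsilon T}{2M}\le2\sqrt6\,\kappa^{-3/2}.$$
Substituting $T=R^2/(4M)$ and $\kappa^{-1}=\Gamma^3R$ yields
$$R\le1536\,M^4\Gamma^9/\varepsilon^2<R_0,$$
a contradiction. The claim therefore holds at time $T$, and by monotonicity at all later times. ∎

### A.4 Proof of Proposition 1

(i) The distribution $\mu$ has full support. By concentrating $U$ near a point, we can approximate any single ReLU unit uniformly by elements of the vector space $\bigcup_B\mathcal H_B$. Linear combinations of ReLU units with biases are dense in the continuous functions on a compact set (Leshno et al., 1993). Since $N$ is injective, it suffices to approximate, within error $1$, a continuous function equal to $4$ on one class and $-4$ on the other.

(ii) The vectors $\zeta_i=(N(z_0(x_i)),1)$ have a common norm $\|\zeta\|\ge1$. For $i\neq i'$, their cosines $\rho_{ii'}$ lie in $[0,1-\Delta^2/6]$. By Cho and Saul (2009) and homogeneity,
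$$\mathcal K(x_i,x_{i'})=\frac{\|\zeta\|^2}{D+1}\,\varphi(\rho_{ii'}),\qquad\varphi(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi}.$$
We have $\varphi(0)>0$, $\varphi'(0)>0$ and $\varphi''(\rho)=1/(2\pi\sqrt{1-\rho^2})$. Thus all Taylor coefficients of $\varphi$ are nonnegative, and the coefficient of even order $j\ge2$ is at least a constant times $j^{-5/2}$.

Every entrywise power of $(\rho_{ii'})$ is positive semidefinite. Let $j$ be the least even integer with $j\ge6\Delta^{-2}\log2n$. The $j$-th entrywise power has unit diagonal and off-diagonal entries at most $1/(2n)$, so it is at least $I/2$. The least eigenvalue $\lambda_0$ of the Gram matrix is therefore at least a constant times $j^{-5/2}/(D+1)$. The minimum-norm interpolant of the values $3y_i$ has squared norm at most $9n/\lambda_0$. ∎

### A.5 Proof of Proposition 2

Let $\rho=\|\theta-\theta^0\|\le1/8$. Implicit constants depend only on $M$. We have $|\psi_l|\le2$ and $\|z_l-z_0\|\le2\rho$. Hence $\|z_l\|\ge3/4$, and the derivative of $N$ at $z_l$ is bounded.

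In backpropagation, block $j$ multiplies the derivative of $f$ with respect to the stream by $I+O(\|A_j\|/\sqrt H)$ and adds $O(|C_j|/\sqrt H)$. These error terms sum over $j$ to $O(\rho)$. Thus $\partial f/\partial z_l=V^0+O(\rho)$ for all choices of ReLU slopes in $[0,1]$. We also have $\psi_l=\psi_l^0+O(\rho)$ and $r_i=r_i^0+O(\rho)$.

Clarke subgradients lie in the convex hull of the vectors computed in this way. They therefore have norm $O(1)$. Their $A_l$-components equal $H^{-1/2}(V^0)^\top\langle r^0,\psi_l^0\rangle_n$, up to an error whose total norm over $l$ is $O(\rho)$. It follows that $\rho=O(t)$ for $t\le t_0(M)$, and that
$$A_l^t=-tH^{-1/2}(V^0)^\top\langle r^0,\psi_l^0\rangle_n$$
up to a total error $O(t^2)$. Substituting into $z_l=z_0+H^{-1/2}\sum_{j\le l}A_j\psi_j$ proves (3). The stated limit follows from the law of large numbers.

Finally, let $G=\frac1n\sum_i|r_i^0|$. Since $|f(x_i,\theta^0)|\le M$, we have $G\ge1/(1+e^M)$. For $h$ as in Definition 1, the Cauchy–Schwarz inequality gives
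$$\frac1{n^2}\sum_{i,i'}r_i^0r_{i'}^0\mathcal K(x_{i'},x_i)\ge\frac{\langle r^0,h\rangle_n^2}{B^2}\ge\frac{9G^2}{B^2}.$$
The left side is at most $G\max_i\big|\frac1n\sum_{i'}r^0_{i'}\mathcal K(x_{i'},x_i)\big|$, which proves the last claim. ∎

### A.6 Proof of Theorem 4

We use the following result of Goldberg and Jerrum (1995). Suppose that membership in a concept class is described by an existential formula over the reals, with at most $J$ variables in total and at most $J$ polynomial conditions of bounded degree. Then the VC dimension is polynomial in $J$.

The relation $f(x,\theta)>s$, with the input represented by $z_0(x)$, has such a description with $J=O(DH)$. Indeed, introduce variables for the states, the hidden activations and the normalizing factors $\iota_l$. A normalizing factor is determined by $\iota_l>0$ and $\iota_l^2(\|z_l\|^2+\varepsilon_0^2)=1$. The relation $\psi=\mathrm{relu}(q)$ is determined by $\psi\ge0$, $\psi\ge q$ and $\psi(\psi-q)=0$. The networks thus have pseudo-dimension $P=\mathrm{poly}(D,H)$.

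(i) Condition on the sample and apply Theorem 2. All networks from time $2nR^2$ on have zero training error. With probability at least $1-\delta$, every consistent classifier in a class of VC dimension at most $P$ has error $O\big((P\log(2n)+\log(1/\delta))/n\big)$ (Anthony and Bartlett, 1999).

(ii) Both $\theta^0$ and $\theta^T$ belong to the fixed class defined by
$$\|A\|\le R+\sqrt H,\qquad\max_l\|w_l\|\le1+R,\qquad\|V\|,\ |\alpha|,\ \|C\|\le R.$$
Since $\|N\|\le1$, the outputs of this class are bounded by some $Q=\mathrm{poly}(R,H)$. Apply the uniform convergence bound for a bounded class of pseudo-dimension $P$ and a Lipschitz loss (Anthony and Bartlett, 1999). With probability at least $1-\delta$, the training loss and the risk differ by at most $\mathrm{poly}(P,Q,\log(n/\delta))/\sqrt n$ on this class. Since $|h|\le KB$, Hoeffding's inequality gives the corresponding bound for $h$.

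By monotonicity, $\Omega(V^0)=0$ and Theorem 3,
$$\mathcal L(\theta^T)\le\min\{\mathcal L(\theta^0),\ \mathcal L[h]+2\varepsilon\}.$$
Combining these bounds and using $R\le2R_0$ proves the claim. ∎

### A.7 Proof of Proposition 3

At step $t$, the prediction is linear in $(V,C)$, with feature vector $(N(z_H),H^{-1/2}\psi_1,\dots,H^{-1/2}\psi_H)$. Its squared norm is at most $1+2(1+R/\sqrt H)^2\le9$.

The regret bound of online gradient descent holds for every sequence of convex losses, including one produced by changing the hidden weights. Apply it with step size $\omega=1/(3\kappa\sqrt n)$ and the fixed comparator $(0,\bar C/\kappa)$. The regret is at most
$$\frac{1+\kappa^{-2}}{2\omega}+\frac{9\omega n}2\le\frac{4.5\sqrt n}\kappa.$$

At step $t$, the comparator predicts $h_{\theta^{t-1}}(x_t)$. On the event of Lemma 1, its loss is at most $\ell(h(x_t),y_t)+\varepsilon$. Off this event, which has probability at most $n^{-1/2}$, its loss is at most $1+3/\kappa\le4/\kappa$. Finally, $\theta^{t-1}$ is independent of the $t$-th sample. Dividing by $n$ and taking expectations proves the claim. ∎
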